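\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\eps}{\varepsilon}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ver}{\mathsf{Ver}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\Ppoly}{\mathrm{P/poly}}
\newcommand{\Pdim}{\operatorname{Pdim}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Efficient Sample Compression for Real-Valued Learners\\
Requires the Dual Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

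\begin{document}
\maketitle

\begin{abstract}
Hanneke, Kontorovich and Sadigurschi (2018) turn any efficient empirical risk
minimizer (ERM) for a real-valued class into an efficient, uniformly
approximate sample compression scheme of size $\tilde O(dd^*)$, where $d$ and
$d^*$ are the primal and dual fat-shattering dimensions. We prove that this is
optimal up to logarithmic factors, unless $\NP\subseteq\Ppoly$. There are
classes with a polynomial-time exact ERM, and with dimensions at most $d$ and
$d^*$ at every scale, for which any scheme with polynomial-time reconstruction
has size $\Omega(dd^*/\log d^*)$. As a function of the pseudo-dimension $d$
alone, the worst-case size of an efficient scheme is $2^{d\pm O(\log d)}$,
although size $\tilde O(d^2)$ is now known to suffice when running time is
ignored. The lower bounds allow an arbitrary compressor and arbitrary
reconstructed hypotheses. For reconstructions that use the learner as a black
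box, they hold unconditionally.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A sample compression scheme keeps a few examples from a labeled sample and
recovers all the labels from them. \citet{LW86} asked whether every learnable
class has a scheme whose size does not depend on the sample. \citet{MY16}
showed that it does, with size $\tilde O(dd^*)$ for a binary class of
VC-dimension $d$ and dual VC-dimension $d^*$. \citet{HKS18} made this
conversion algorithmic and extended it to regression. From an efficient ERM
they build an efficient scheme that recovers every label to within $\eps$. Its
size is again $\tilde O(dd^*)$, with fat-shattering dimensions in place of
VC-dimensions.

The factor $d^*$ can be exponential in $d$, and there is now good reason to
suspect that it is an artifact of the proof. \citet{Cai26} showed that every
binary class has a scheme of size $\tilde O(d^2)$, and that the same holds for
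real-valued classes of pseudo-dimension $d$. Their theorem makes no claim about
running time. One might hope that it too can be implemented with an ERM, as
the theorem of \citeauthor{MY16} was. We show that for real-valued learners
it cannot, and that the conversion of \citeauthor{HKS18} is already the best
possible up to logarithmic factors.

\paragraph{Our contribution.}
We construct classes that are easy to learn properly and exactly, but whose
small compression sets are hard to decode.
\begin{itemize}
\item[(a)] Unless $\NP\subseteq\Ppoly$, efficient reconstruction requires size
$\Omega(dd^*/\log d^*)$. This holds from $d^*\asymp\log d$ to
$d\asymp\log d^*$, so the product is needed throughout the range of the two
parameters. At the latter extreme we get $2^{d-O(\log d)}$, which matches the
upper bound including the constant in the exponent.
\item[(b)] The same bounds hold without any assumption for black-box
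reconstruction.
\item[(c)] The lower bound $\Omega(dd^*/\log d^*)$ persists with a fixed number
of label values if the ERM is approximate. It also holds for binary labels if
the learner outputs hypotheses from a larger class of dimensions $d$ and $d^*$.
\end{itemize}

Here is the idea. Every point of a hard sample contains the same list of
instances of a hard problem. Its label is the answer to one of them, and it
carries certificates for some of the others. We arrange that any $k$ points
have a common blind spot, a group of instances about which they certify
nothing. A reconstruction from these $k$ points has to solve those instances.

The difficulty is to achieve this in a class that has small dimension and an
efficient proper learner. We lay out the blind spots along a digraph of large
girth. Then every sample either certifies all the answers or contains one
example that determines the labels of all the others. This example serves as
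the hypothesis. The layout is sparse in a sense that keeps the dimension of
these hypotheses at $O(\log k)$. Finally, wherever a hypothesis does not know
the answer, it outputs its own description. The hypotheses can therefore be
added to the class without making it harder to learn.

\section{Definitions and notation}
\label{sec:defs}

Logarithms are binary, $[k]=\set{1,\ldots,k}$, and
$\binom{q}{\le k}=\sum_{i\le k}\binom qi$. Let $\F\subseteq[0,1]^\X$. Given
points $x_1,\ldots,x_q$ and real thresholds $\theta_1,\ldots,\theta_q$, the
\emph{pattern} of $f\in\F$ is $(\ind[f(x_i)>\theta_i])_{i\in[q]}$. The
\emph{pseudo-dimension} $\Pdim(\F)$ is the largest $q$ for which some points
and thresholds give all $2^q$ patterns. Exchanging points and functions defines
the dual pseudo-dimension $\Pdim^*(\F)$. The fat-shattering dimensions $d(t)$
and $d^*(t)$ require in addition that each pattern be realized at distance at
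least $t$ from the thresholds. Thus
\[
d(t)\le\Pdim(\F),\qquad d^*(t)\le\Pdim^*(\F)\qquad\text{for every }t>0.
\]
For binary classes, $\Pdim$ and $\Pdim^*$ are the VC-dimension and its dual.

A finite sample is \emph{realizable} if it is labeled by a member of $\F$. A
\emph{$(K,b)$-scheme} is a pair $(\kappa,\rho)$. The compression function
$\kappa$ maps each realizable sample $S$ to a \emph{message}: a sequence of at
most $K$ examples from $S$, in any order and possibly with repetitions,
together with a string of at most $b$ bits. The reconstruction $\rho$ maps
messages to functions $\X\to\R$. The \emph{size} of the scheme is $K+b$. It is
\emph{uniformly $\eps$-approximate} if $|\rho(\kappa(S))(x)-y|\le\eps$ for all
realizable $S$ and all $(x,y)\in S$.

To discuss efficiency we consider sequences $\F=(\F_n)_{n\ge1}$, which we also
call classes. Points and functions have descriptions of length polynomial in
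$n$, and a polynomial-time \emph{evaluator} computes $f(x)$ in binary from the
two descriptions. Bounds on dimension and on size are meant to hold for all
$n$. Every other parameter is fixed, and polynomials in $n$ may depend on it.
An \emph{efficient ERM} is a deterministic polynomial-time algorithm that, on
any realizable sample, returns a description of a member of $\F_n$ that fits
the sample exactly.

\begin{definition}
\label{def:decodable}
A scheme for $(\F_n)$ is \emph{efficiently decodable} if circuits of size
polynomial in $n$, given a message $\omega$ and a point $x$, decide whether
$\rho(\omega)(x)>1/2$.
\end{definition}

This covers every scheme whose reconstruction can be evaluated in polynomial
time. Nothing is required of $\kappa$, and $\rho(\omega)$ need not belong to
$\F_n$ or be a vote of its members.

\section{Main results}
\label{sec:main}

The upper bound that we match is Theorem~2 of \citet{HKS18}. For a universal
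constant $c$, it converts an ERM into a uniformly $\eps$-approximate scheme of
size
\begin{equation}
\label{eq:hks}
\tilde O\big(d(c\eps)\,d^*(c\eps)\big),
\end{equation}
where $\tilde O$ hides factors polylogarithmic in the two dimensions and
$1/\eps$. The reconstruction runs the ERM on parts of the message and takes the
median of the results, so it is efficient whenever the ERM is.

\begin{theorem}[Lower bound for regression]
\label{thm:main}
Assume $\NP\not\subseteq\Ppoly$. For all integers $D\ge1$, $k\ge2$ and $b\ge0$
there is a $[0,1]$-valued class $\F$ with an efficient ERM and with
\begin{equation}
\label{eq:dims}
\Pdim(\F)\le CD\log k,\qquad \Pdim^*(\F)\le C(k+\log D),
\end{equation}
which has no efficiently decodable, uniformly $\eps$-approximate
$(Dk,b)$-scheme for any $\eps<1/2$. Here $C\ge1$ is a universal constant.
\end{theorem}

The dimensions do not depend on $b$, so no fixed allowance of side information
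helps. Choosing the parameters gives the following.

\begin{corollary}[Optimality of the conversion]
\label{cor:main}
Assume $\NP\not\subseteq\Ppoly$, and let $\eps<1/2$. In each case below there
is a class $\F$ with an efficient ERM for which every efficiently decodable,
uniformly $\eps$-approximate scheme has the stated size.
\begin{itemize}
\item[(i)] For all integers $d,d^*\ge2$ with $d\ge4C\log d^*$ and
$d^*\ge4C\log d$: size $\Omega(dd^*/\log d^*)$, with $\Pdim(\F)\le d$ and
$\Pdim^*(\F)\le d^*$.
\item[(ii)] For all large $d$: size $\Omega(2^d/d^4)$, with $\Pdim(\F)\le d$.
\end{itemize}
\end{corollary}

Part (i) matches \eqref{eq:hks} up to logarithmic factors. Since it bounds the
pseudo-dimensions, passing to a finer scale in \eqref{eq:hks} cannot help.
For part (ii), recall that $d^*(t)=O(2^{d(t/2)}/t)$ \citep{KS23}. For fixed
$\eps\in(0,1/2)$, the bound \eqref{eq:hks} is therefore at most
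$2^{d+O(\log d)}$ for every class of pseudo-dimension $d$, and the worst-case
size is $2^{d\pm O(\log d)}$.

The complexity assumption is necessary for our classes. With an $\NP$ oracle,
$D$ examples suffice to reconstruct any of their samples
(Lemma~\ref{lem:oracle}). The assumption can be dropped if the reconstruction,
like the one behind \eqref{eq:hks}, sees the class only through its learner.
A \emph{black-box reconstruction} is an oracle algorithm that computes
$\rho(\omega)(x)$ from $\omega$ and $x$. Its running time is unlimited. It may
call the ERM and the evaluator on any inputs whose total length, in one run, is
at most $2^{n/2}$ bits.

\begin{theorem}[Unconditional black-box lower bound]
\label{thm:blackbox}
For all $D\ge1$, $k\ge2$, $b\ge0$ and all large $n$, there is a collection of
classes satisfying \eqref{eq:dims}, on a common domain and with descriptions of
length $O(n)$, with the following properties. Each class comes with an ERM that
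also recognizes unrealizable samples. For every black-box reconstruction, there
is a class in the collection for which no compression function completes it to
a uniformly $\eps$-approximate $(Dk,b)$-scheme with $\eps<1/2$.
\end{theorem}

The hard samples in both theorems have labels in $\set{0,1}$. Other values
serve only to make the learner exactly proper. \citeauthor{HKS18} point out,
after their Theorem~4, that \eqref{eq:hks} needs only a proper learner that
fits the labels to within a small multiple of $\eps$. For such learners, a
fixed grid of values is enough.

\begin{theorem}[Lower bound with few label values]
\label{thm:grid}
Assume $\NP\not\subseteq\Ppoly$, and fix integers $M\ge1$, $D\ge1$, $k\ge2$,
$b\ge0$. There are classes $\C\subseteq\G$, where $\C$ is binary and $\G$ takes
values in $\set{0,1/M,\ldots,1}$, such that:
\begin{itemize}
\item[(i)] $\G$ satisfies \eqref{eq:dims}, with $C$ depending only on $M$;
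\item[(ii)] a polynomial-time learner maps each $\G$-realizable sample to a
member of $\G$ that fits every label to within $1/M$, and fits exactly if the
sample is $\C$-realizable;
\item[(iii)] $\C$, and hence $\G$, has no efficiently decodable, uniformly
$\eps$-approximate $(Dk,b)$-scheme for any $\eps<1/2$.
\end{itemize}
\end{theorem}

The case $M=1$ concerns classification. \citet{MY16} observe that their
argument applies to any learner whose outputs lie in a class of small
VC-dimension, and the same is true of its efficient version
\citep[Theorem~1]{HKS18}. In that generality, with $d$ and $d^*$ the dimensions
of the output class, the size $\tilde O(dd^*)$ is optimal. We make no claim
about proper learners for binary classes.

\section{Related work}
\label{sec:related}

Counting gives a lower bound on compression size that is linear in the
dimension \citep{FW95}. We know of no larger published bound for efficient
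schemes built from an ERM. On the other side, \citet{Cai26} obtain size
$O(d^2\log^2d)$ for binary classes. Using the reductions of \citet{AHR24}, they
deduce size $\tilde O(d^2)$ for classes of pseudo-dimension $d$.
Corollary~\ref{cor:main}(ii) separates these existence results exponentially
from efficient compression. \citet{Aiyer26} sharpen the scale in
\eqref{eq:hks}. For average squared loss, rather than uniform error,
\citet{ZYW26} achieve size nearly linear in the fat-shattering dimension.

The closest lower bound is that of \citet{HS26}, who show that schemes with
\emph{proper} reconstruction can require size $2^{\Omega(d)}$. They also report
an exponential bound, due to Wu, for stable schemes. \citet{CCHMY24} show that
the dual dimension obstructs compression by embedding into extremal classes.
These results restrict the form of the scheme, while ours restrict only its
decoding time. Our proof shares two devices with that of \citeauthor{HS26}.
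Each example displays a secret except for the parts indexed by small sets that
contain its name, and a union bound runs over the boundedly many choices of the
compressor. Unbounded lower bounds are known for partial classes
\citep{AHHM21} and for multiclass problems \citep{Pab24}, but those classes do
not have bounded pseudo-dimension. The hardness result of \citet{GKN14} concerns
finding a smallest compression set for the nearest-neighbor rule, and leaves
other reconstructions unconstrained.

Several of our tools are borrowed. Digraphs as in Lemma~\ref{lem:digraph} are
known to exist \citep{AHLNVW15}; we include a short proof for completeness.
Encoding a function in its own values is a familiar device in real-valued
learning \citep{BLW96}. The promise problem in Section~\ref{sec:lower} is from
\citet{ESY84}. Deriving $\NP\subseteq\Ppoly$ from a procedure that solves one
instance in a list, given witnesses for others, goes back to \citet{KPT91}.
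Lemma~\ref{lem:product} adapts the direct product argument of \citet{GNW95} to
predictors that see the certificates of earlier instances.

\section{Arranging the Blind Spots}
\label{sec:types}

We begin with the combinatorial part of the construction. Fix $k\ge2$.

\begin{lemma}
\label{lem:digraph}
There is a finite nonempty digraph $\Gamma$ with no directed cycle of length at
most $k+1$, loops included, in which every set of at most $k$ vertices has a
common in-neighbor.
\end{lemma}
\begin{proof}
Let $L=k+1$. View the words of length at most $L$ over $[k]$ as a rooted tree,
and let $N$ be their number. A vertex of $\Gamma$ is a coloring $v$ of this tree
with colors from $[N]$ in which no node has the color of a proper ancestor. Put
an arc $v\to u$ if there is a letter $e\in[k]$ such that $u(\pi)=v(e\pi)$ for
all words $\pi$ of length less than $L$.

Consider a walk $v_0\to\cdots\to v_p$ with $1\le p\le L$, with letters
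$e_1,\ldots,e_p$. The root color of $v_p$ is $v_0(e_1\cdots e_p)$, which differs
from the root color of $v_0$. Hence $v_p\ne v_0$.

Given vertices $u_1,\ldots,u_k$, not necessarily distinct, set
$v(e\pi)=u_e(\pi)$ for $e\in[k]$ and $|\pi|<L$. This uses at most $N-1$ colors.
Giving the root an unused color yields a vertex $v$ with $v\to u_e$ for all $e$.
\end{proof}

Let $\ell\ge1$ be an integer, to be chosen in Section~\ref{sec:lower}. A
\emph{type} is a triple $s=(v,A,r)$, where $v$ is a vertex of $\Gamma$, $A$ is
a set of at most $k$ out-neighbors of $v$, and $r\in[\ell]$. We denote its
components by $v(s),A(s),r(s)$, and the set of all types by $V$. The $\ell$
types with given $v$ and $A$ form a \emph{chain}. The \emph{blind set} and the
\emph{revealed set} of $s=(v,A,r)$ are
\[
B(s)=\set{j\in V: v\in A(j)}\cup\set{(v,A,r'): r<r'\le\ell},
\qquad R(s)=V\setminus(B(s)\cup\set{s}).
\]
Since $\Gamma$ has no loops, $s\notin B(s)$. Thus $B(s)$, $\set s$ and $R(s)$
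partition $V$. The \emph{status} of a pair $(s,j)$ records which of the three
contains $j$.

The next three lemmas will give, respectively, the lower bound, the learner and
the dimension bounds.

\begin{lemma}
\label{lem:hide}
For every $T\subseteq V$ with $|T|\le k$ there are distinct types
$j_1,\ldots,j_\ell$ such that $j_r\in B(s)$ for all $r\in[\ell]$ and $s\in T$,
and $j_{r'}\in B(j_r)$ whenever $r'>r$.
\end{lemma}
\begin{proof}
Let $v$ be a common in-neighbor of $A=\set{v(s):s\in T}$, and take
$j_r=(v,A,r)$.
\end{proof}

\begin{lemma}
\label{lem:source}
For every nonempty $T\subseteq V$, either $\bigcup_{s\in T}R(s)=V$, or some
$s\in T$ has $B(s)\cap T=\emptyset$.
\end{lemma}
\begin{proof}
Suppose that $j\notin R(s)$ for all $s\in T$. Then $U=\set{v(s):s\in T}$ is
contained in $A(j)\cup\set{v(j)}$. So $|U|\le k+1$, and $U$ induces an acyclic
subgraph of $\Gamma$. Choose $u\in U$ with no in-neighbor in $U$. Among the
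$s\in T$ with $v(s)=u$, choose one with $r(s)$ largest. A type
$j'\in B(s)\cap T$ would either have $u\in A(j')$, which gives an arc
$v(j')\to u$, or lie in the chain of $s$ with $r(j')>r(s)$. Both are impossible.
\end{proof}

\begin{lemma}
\label{lem:traces}
Let $q\ge1$.
\begin{itemize}
\item[(i)] For fixed $j_1,\ldots,j_q\in V$, the vector of statuses of
$(s,j_1),\ldots,(s,j_q)$ takes at most $6kq^2$ values as $s$ ranges over $V$.
\item[(ii)] For fixed $s_1,\ldots,s_q\in V$, the vector of statuses of
$(s_1,j),\ldots,(s_q,j)$ takes at most $(2q+1)\binom q{\le k}$ values as $j$
ranges over $V$.
\end{itemize}
\end{lemma}
\begin{proof}
The status of $(s,j)$ is determined by two tests. The first asks whether
$v(s)\in A(j)$. The second asks whether $j$ equals $s$, comes later in the chain
of $s$, or neither.

In both parts, the second test has at most $2q+1$ outcome vectors. Indeed, in a
chain containing $p$ of the fixed types, the variable type has at most $2p+1$
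positions relative to them. At most $2p$ of these give an outcome vector other
than ``neither'' in every coordinate.

In (i), either $v(s)$ is one of the at most $kq$ vertices in
$\bigcup_iA(j_i)$, or the first test fails in every coordinate. This gives
$(kq+1)(2q+1)\le6kq^2$ vectors. In (ii), the first test depends only on
$A(j)\cap\set{v(s_1),\ldots,v(s_q)}$, which has at most $k$ elements.
\end{proof}

\section{A Class of Small Dimension with an Efficient ERM}
\label{sec:class}

A \emph{verifier} is a predicate $\Ver(\varphi,\beta,w)$, where
$\varphi,w\in\set{0,1}^n$ and $\beta\in\set{0,1}$. If it holds, we call
$(\beta,w)$ a \emph{certificate} for the \emph{instance} $\varphi$, with
\emph{answer} $\beta$. Put $y(\varphi)=1$ if $\varphi$ has a certificate with
answer $1$, and $y(\varphi)=0$ otherwise. An instance is \emph{unambiguous} if
it does not have certificates with both answers; all its certificates then have
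answer $y(\varphi)$. Let $I_n$ be the set of unambiguous instances that have a
certificate. In this section the verifier is arbitrary, and a call to it counts
as one step.

\subsection{The Construction}

We first treat $D=1$. A point is a triple $x=(\Phi,j,W)$. Here
$\Phi=(\varphi_i)_{i\in V}$ is a list of instances, $j\in V$ is the \emph{type}
of $x$, and $W=(\beta_i,w_i)_{i\in R(j)}$. The point is \emph{valid} if
$(\beta_i,w_i)$ is a certificate for $\varphi_i$ for every $i\in R(j)$. A valid
point with list $\Phi$ is a \emph{$\Phi$-point}.

Let $\Phi$ be a list of unambiguous instances. We define two kinds of functions,
both equal to zero outside the $\Phi$-points. On a $\Phi$-point $x$ of type $j$,
the first is
\[
c_\Phi(x)=y(\varphi_j).
\]
The second depends on a $\Phi$-point $z$, of type $s$ say, and on a bit $\beta$:
\[
h_{z,\beta}(x)=
\begin{cases}
y(\varphi_j), & j\in R(s),\\
\beta, & j=s,\\
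\langle z,\beta\rangle, & j\in B(s).
\end{cases}
\]
The \emph{code} $\langle z,\beta\rangle\in(0,1)$ is the number with binary
expansion $0.z\beta1$, where points are written as strings of a common length
$O(n)$.

The \emph{basic class} consists of the zero function, all the $h_{z,\beta}$,
and the $c_\Phi$ with $\Phi\in I_n^V$. We describe $h_{z,\beta}$ by $(z,\beta)$,
and $c_\Phi$ by $\Phi$ together with a certificate for each of its entries. To
evaluate either function at $x$, one checks that $x$ is a $\Phi$-point and reads
the value off the description. In particular, $z$ contains $y(\varphi_j)$ for
every $j\in R(s)$.

For general $D$, the domain consists of $D$ disjoint copies of the set of
points, called \emph{blocks}. The class $\F_n$ consists of the functions whose
restriction to each block lies in the basic class.

\subsection{The Learner}

\begin{lemma}
\label{lem:erm}
$\F$ has an efficient ERM. It applies the verifier only to triples that are
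written in its input. If every instance is unambiguous, it also recognizes
unrealizable samples.
\end{lemma}
\begin{proof}
The blocks can be handled separately, so let $D=1$. If all labels are zero,
return the zero function. Otherwise list the following descriptions:
\begin{itemize}
\item[(1)] $h_{z,\beta}$, for each label of the form $\langle z,\beta\rangle$
with $z$ valid;
\item[(2)] $h_{x,\beta}$, for each example $(x,\beta)$ with $x$ valid and
$\beta\in\set{0,1}$;
\item[(3)] $c_\Phi$, for each $\Phi$ such that the $\Phi$-points of the sample
together supply a certificate for every index in $V$.
\end{itemize}
Run the evaluator on each of them. Return one that fits the sample, or report
that none does.

Suppose that the sample is labeled by a function $f$ with list $\Phi$, and that
some label is nonzero. That label sits at a $\Phi$-point, so a description that
fits must have list $\Phi$, and it therefore describes a member of the class.
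It remains to show that one fits. If some label is not in $\set{0,1}$, then $f$
itself is listed in (1). So assume that all labels are bits, and let
$T\ne\emptyset$ be the set of types of the $\Phi$-points in the sample.

Suppose that $f=h_{z,\beta}$ and that the type $s$ of $z$ belongs to $T$. No
label is a code, so $T\cap B(s)=\emptyset$. For an example $(x,\beta)$ with $x$
a $\Phi$-point of type $s$, the function $h_{x,\beta}$ agrees with $f$ on the
sample and is listed in (2).

In all remaining cases, each $\Phi$-point of type $j$ in the sample has label
$y(\varphi_j)$. Apply Lemma~\ref{lem:source}. If $\bigcup_{s\in T}R(s)=V$, then
$c_\Phi$ is listed in (3) and fits. Otherwise some $s\in T$ has
$B(s)\cap T=\emptyset$. For an example $(x,\beta)$ with $x$ a $\Phi$-point of
this type, $h_{x,\beta}$ fits.

Finally, if every instance is unambiguous, then every listed description is
that of a member of the class, whatever the sample. So none fits an
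unrealizable sample.
\end{proof}

The same case analysis shows that the obstacle to compressing $\F$ is purely
computational.

\begin{lemma}
\label{lem:oracle}
$\F$ has an exact $(D,0)$-scheme whose reconstruction runs in polynomial time
with an oracle for $y(\cdot)$.
\end{lemma}
\begin{proof}
We keep at most one example per block. If all labels in the block are zero, keep
none and reconstruct zero. If some label is a code, keep that example and
reconstruct the function it encodes. Otherwise let $\Phi$ be the list of the
target. If some $\Phi$-point $x$ has a label $\beta\ne c_\Phi(x)$, then the
target is $h_{z,\beta}$ with $z$ of the same type as $x$. Keep $(x,\beta)$ and
reconstruct $h_{x,\beta}$. If there is no such point, keep any $\Phi$-point and
reconstruct $c_\Phi$. The oracle distinguishes the last two cases and evaluates
$c_\Phi$.
\end{proof}

\subsection{The Dimensions}

\begin{lemma}
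\label{lem:dims}
The basic class has at most $26kq^4$ patterns on any $q\ge1$ points and
thresholds. The class $\F$ satisfies \eqref{eq:dims}, with a constant that does
not depend on $\ell$, $n$ or the verifier.
\end{lemma}
\begin{proof}
Fix $q$ points and thresholds. All functions whose list occurs in none of the
points have the pattern of the zero function. Fix one of the at most $q$ other
lists $\Phi$. It contributes one pattern through $c_\Phi$. The pattern of
$h_{z,\beta}$ is determined by $\beta$, by the position of
$\langle z,\beta\rangle$ among the thresholds, and by the statuses of the type
of $z$ with the types of the $q$ points. By Lemma~\ref{lem:traces}(i), the total
number of patterns is at most
\[
1+q\big(1+2(q+1)\cdot6kq^2\big)\le26kq^4 .
\]
Hence the basic class has pseudo-dimension $O(\log k)$. If a set of points has
all patterns under $\F_n$, then so does its intersection with each block. This
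proves the first bound in \eqref{eq:dims}.

For the second, fix $q$ functions in $\F_n$ and $q$ thresholds. In a given
block, these functions have at most $q$ lists and at most $q$ defining points
$z$. They all vanish at $x$ unless $x$ is a $\Phi$-point for one of these lists.
If it is, and its type is $j$, then the $q$ values are determined by the block,
by $\Phi$, by the bit $y(\varphi_j)$, and by the statuses of the types of the
defining points with $j$. If all patterns occur, Lemma~\ref{lem:traces}(ii)
gives
\[
2^q\le1+2Dq(2q+1)\binom q{\le k}\le7Dq^2\binom q{\le k}.
\]
For $q\ge5k$, the entropy bound gives $\binom q{\le k}\le2^{3q/4}$. Then
$2^{q/4}\le7Dq^2$, and so $q=O(\log(2D))$.
\end{proof}

\section{From Compression to Small Circuits}
\label{sec:lower}

Fix $D$, $k$ and $b$. Since $|V|$ is linear in $\ell$, we can choose $\ell$ so
large that
\begin{equation}
\label{eq:ell}
2^{b+1}\,(D|V|+1)^{Dk}\,(0.9)^{\ell}<1 .
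\end{equation}
All our hard samples have the same shape. Take instances $\varphi^a_j\in I_n$
with certificates $\sigma^a_j$, for $a\in[D]$ and $j\in V$, and write
$\Phi^a=(\varphi^a_j)_{j\in V}$. The associated \emph{complete sample} has one
example at each \emph{position} $(a,j)$, namely the point
\[
x_{a,j}=\big(\Phi^a,\;j,\;(\sigma^a_i)_{i\in R(j)}\big)
\]
of block $a$, with label $y(\varphi^a_j)$. It is realized by the function equal
to $c_{\Phi^a}$ on block $a$. Its size $D|V|$ is very large in terms of $k$, but
does not depend on $n$.

A \emph{template} is a sequence of at most $Dk$ positions together with a string
of at most $b$ bits. A template turns each complete sample into a message, and
every message that a $(Dk,b)$-scheme could send arises in this way. Say that
the template \emph{succeeds} on the sample if the reconstruction from this
message exceeds $1/2$ at exactly the sample points labeled $1$. There are at most
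$2^{b+1}(D|V|+1)^{Dk}$ templates. By \eqref{eq:ell} and a union bound, it
therefore suffices to find a random complete sample such that
\begin{equation}
\label{eq:goal}
\text{each fixed template succeeds with probability at most }(0.9)^\ell .
\end{equation}
For then there is a sample on which no template succeeds, and no compression
function achieves uniform error below $1/2$ on it.

Any template has at most $k$ positions in some block $a$. Apply
Lemma~\ref{lem:hide} to their types, and call the resulting instances
$\varphi^a_{j_1},\ldots,\varphi^a_{j_\ell}$ the \emph{hidden} instances of the
template. The lemma gives two facts.
\begin{itemize}
\item[(H1)] The message contains no label or certificate from the positions
$(a,j_1),\ldots,(a,j_\ell)$.
\item[(H2)] The point $x_{a,j_r}$ contains the certificate $\sigma^a_{j_{r'}}$
only for $r'<r$.
\end{itemize}
A successful template thus predicts the answers of the $\ell$ hidden instances
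one after another, each before its certificate is shown.

\subsection{Efficient Reconstruction}

We now specify the verifier. An instance is a pair of Boolean formulas
$(\psi_0,\psi_1)$, padded to $n$ bits, and $\Ver((\psi_0,\psi_1),\beta,w)$ holds
if the assignment $w$ satisfies $\psi_\beta$. Malformed instances have no
certificates. Thus $I_n$ consists of the pairs in which exactly one formula is
satisfiable, and $y$ says which one.

\begin{lemma}
\label{lem:hard}
If $\NP\not\subseteq\Ppoly$, then for every polynomial $p$ there are $n$ and a
distribution $\mu$ on $I_n$ such that every circuit $g$ of size at most $p(n)$
has $\P_{\varphi\sim\mu}(g(\varphi)=y(\varphi))\le2/3$.
\end{lemma}
\begin{proof}
Suppose that this fails for $p$. By the minimax theorem, for each $n$ there is a
distribution on circuits of size at most $p(n)$ that is correct with probability
at least $2/3$ on each $\varphi\in I_n$. By Hoeffding's inequality and a union
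bound, some majority of $O(n)$ such circuits computes $y$ on all of $I_n$.

Given a formula $\psi$, apply this majority circuit to the pair of formulas
obtained by setting the first variable to $0$ and to $1$. Set the variable as
the circuit says, and repeat. If exactly one formula of the pair is satisfiable,
the circuit selects it. If both are, either choice preserves satisfiability. So
$\psi$ is satisfiable if and only if the final assignment satisfies it, and
$\NP\subseteq\Ppoly$.
\end{proof}

Fix one certificate $\sigma(\varphi)$ for each $\varphi\in I_n$.

\begin{lemma}
\label{lem:product}
There is a constant $C_\ell$, depending only on $\ell$, with the following
property. Let $\mu$ be a distribution on $I_n$ under which every circuit of size
at most $C_\ell(Q+n)$ computes $y$ with probability at most $2/3$. Let
$g_1,\ldots,g_\ell$ be circuits of size at most $Q$, where $g_r$ has inputs
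$\varphi_1,\ldots,\varphi_\ell$ and
$\sigma(\varphi_1),\ldots,\sigma(\varphi_{r-1})$. Then for independent
$\varphi_1,\ldots,\varphi_\ell\sim\mu$,
\[
\P\big(g_r=y(\varphi_r)\text{ for all }r\in[\ell]\big)\le(0.9)^\ell .
\]
\end{lemma}
\begin{proof}
We show by induction on $r$ that, for all fixed
$\varphi_{r+1},\ldots,\varphi_\ell\in I_n$, the circuits $g_1,\ldots,g_r$ are
all correct with probability at most $(0.9)^r$. The case $r=0$ is trivial.

Let $r\ge1$ and fix $\varphi_{r+1},\ldots,\varphi_\ell$. Write
$\theta=(0.9)^{r-1}$, $\varphi=\varphi_r$ and
$U=(\varphi_1,\ldots,\varphi_{r-1})$. Let $G(\varphi,U)$ be the indicator that
$g_1,\ldots,g_{r-1}$ are all correct. By induction, $\E_UG(\varphi,U)\le\theta$
for every $\varphi\in I_n$. Define
\[
Z(\varphi,U)=G(\varphi,U)\,(2g_r-1),\qquad
\alpha(\varphi)=(2y(\varphi)-1)\,\E_UZ(\varphi,U).
\]
Then $\alpha\le\theta$, and the probability that $g_1,\ldots,g_r$ are all
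correct equals
\begin{equation}
\label{eq:step}
\tfrac12(\E G+\E\alpha)\le\tfrac12(\theta+\E\alpha).
\end{equation}

None of $g_1,\ldots,g_r$ reads $\sigma(\varphi)$. So for fixed $U$, we can
hard-wire its instances, answers and certificates, and compute $Z(\cdot,U)$ by a
circuit of size $O(\ell(Q+n))$. Draw $N=\lceil2100/\theta^2\rceil$ independent
copies $U_1,\ldots,U_N$ of $U$, and consider the random circuit
\[
\varphi\longmapsto\ind\Big[\sum_{i=1}^NZ(\varphi,U_i)>0\Big].
\]
Its size is at most $C_\ell(Q+n)$ for a suitable $C_\ell$, so it is correct with
probability at most $2/3$ over $\varphi$ and the $U_i$. On the other hand, if
$\alpha(\varphi)>\theta/10$, then by Chebyshev's inequality it errs on $\varphi$
with probability at most $100/(N\theta^2)\le1/21$. Hence
\[
\P(\alpha>\theta/10)\le\tfrac{21}{20}\cdot\tfrac23=0.7,
\qquad\text{and so}\qquad
\E\alpha\le0.7\,\theta+0.1\,\theta .
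\]
The right side of \eqref{eq:step} is therefore at most $0.9\,\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the class of Section~\ref{sec:class}, with the verifier above and with
$\ell$ as in \eqref{eq:ell}. Lemmas~\ref{lem:erm} and~\ref{lem:dims} give the
ERM and the bounds \eqref{eq:dims}.

Suppose that a reconstruction is decodable by circuits of polynomial size
$Q(n)$. Take $n$ and $\mu$ from Lemma~\ref{lem:hard}, with
$p(n)=C_\ell(Q(n)+n)$. Draw all the $\varphi^a_j$ independently from $\mu$, and
set $\sigma^a_j=\sigma(\varphi^a_j)$.

Fix a template, and condition on all instances except its hidden ones. Let $g_r$
be the decoding circuit applied to the message and the point $x_{a,j_r}$. By (H1)
and (H2), each of its input bits is a constant, a bit of a hidden instance, or a
bit of the certificate of one of the first $r-1$ hidden instances. If the
template succeeds, then $g_r=y(\varphi^a_{j_r})$ for every $r$.
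Lemma~\ref{lem:product} now gives \eqref{eq:goal}.
\end{proof}

The proof uses only that the verifier runs in polynomial time and that no
polynomial-size circuits compute $y$ on $I_n$. Suppose that some two disjoint
$\NP$ languages cannot be separated by polynomial-size circuits, as happens if
$\NP\cap\mathrm{coNP}\not\subseteq\Ppoly$. After padding, their witness
relations give such a verifier with no ambiguous instances. Under this
assumption, Theorem~\ref{thm:main} holds with an ERM that also recognizes
unrealizable samples.

\begin{proof}[Proof of Corollary~\ref{cor:main}]
In both parts we take $b=Dk$, so that Theorem~\ref{thm:main} excludes every
scheme of size at most $Dk$.

For (i), let $k=\lfloor d^*/(2C)\rfloor\ge2$ and
$D=\lfloor d/(C\log d^*)\rfloor\ge1$. Then $CD\log k\le d$ and
$C(k+\log D)\le d^*/2+C\log d\le d^*$, while $Dk=\Omega(dd^*/\log d^*)$.

For (ii), let $D=1$ and $k=\lfloor2^d/(26(d+1)^4)\rfloor$. By
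Lemma~\ref{lem:dims} there are at most $2^d$ patterns on any $d+1$ points, so
$\Pdim(\F)\le d$.
\end{proof}

\subsection{Black-Box Reconstruction}

\begin{proof}[Proof of Theorem~\ref{thm:blackbox}]
Fix distinct strings $\varphi^a_j\in\set{0,1}^n$, one for each position. For any
choice of pairs $\sigma^a_j\in\set{0,1}\times\set{0,1}^n$, consider the verifier
for which $\sigma^a_j$ is the only certificate of $\varphi^a_j$ and no other
instance has a certificate. The collection consists of the classes built from
these verifiers. No instance is ambiguous, so Lemmas~\ref{lem:erm}
and~\ref{lem:dims} give the required ERM and dimensions. The ERM and the
evaluator depend on the verifier only through triples written in their inputs.
Hence a run of the reconstruction tests at most $2^{n/2}$ triples.

Choose the $\sigma^a_j$ independently and uniformly. This determines both a class
and a complete sample. Fix a template, and condition on all certificates except
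those of its hidden instances. For $r\in[\ell]$, consider the \emph{modified}
run of the reconstruction at $x_{a,j_r}$, in which the verifier rejects every
triple concerning $\varphi^a_{j_r},\ldots,\varphi^a_{j_\ell}$. By (H1) and (H2),
this run is determined by $\sigma^a_{j_1},\ldots,\sigma^a_{j_{r-1}}$. The label
of $x_{a,j_r}$ is the first bit of $\sigma^a_{j_r}$, which is uniform and
independent of these. So all $\ell$ modified runs fall on the correct side of
$1/2$ with probability $2^{-\ell}$.

The true run at $x_{a,j_r}$ coincides with the modified one unless the latter
tests one of $\varphi^a_{j_r},\ldots,\varphi^a_{j_\ell}$ with its true
certificate. These certificates are independent of the modified run, so this has
probability at most $2^{n/2}\cdot2^{-n}$. The template therefore succeeds with
probability at most $2^{-\ell}+\ell2^{-n/2}$. For large $n$ this gives
\eqref{eq:goal}, and so there are a class and a sample on which no template
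succeeds.
\end{proof}

\section{Lower bounds with few label values}
\label{sec:grid}

We keep the domain and the verifier of Theorem~\ref{thm:main}. Without codes,
the learner may be unable to reproduce the blind set of its target. It could
return a hypothesis that vanishes on both that set and its own blind set, but
closing the class under this operation would increase the dimension. Instead, we
let each older blind set fade by $1/M$, so that only $M$ of them are ever in use.

Let $\B=\set{\emptyset}\cup\set{B(s):s\in V}$. For
$\mathbf B=(B_0,\ldots,B_{M-1})\in\B^M$ and $j\in V$, put
\[
\lambda_{\mathbf B}(j)=\min\big(\set1\cup\set{i/M: j\in B_i}\big).
\]
For $\Phi\in I_n^V$, let $g_{\Phi,\mathbf B}$ equal
$y(\varphi_j)\lambda_{\mathbf B}(j)$ on the $\Phi$-points of type $j$, and zero
outside the $\Phi$-points. It is described by $\Phi$ and its table of $|V|$
values. The class $\G_n$ consists of the functions whose restriction to each
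block is zero or some $g_{\Phi,\mathbf B}$. The subclass $\C_n$ allows only
$\mathbf B=(\emptyset,\ldots,\emptyset)$, for which $g_{\Phi,\mathbf B}=c_\Phi$.

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
Complete samples are $\C$-realizable, so the proof of Theorem~\ref{thm:main}
gives (iii).

For (i), we count as in Lemma~\ref{lem:dims}. On $q$ points of one block, the
sets in $\B$ have at most $6kq^2+1$ traces. There are thus at most
$1+q(6kq^2+1)^M$ patterns, and $\Pdim(\G)=O_M(D\log k)$. Dually, $q$ functions
involve at most $qM$ blind sets in each block. By Lemma~\ref{lem:traces}(ii),
the number of dual patterns is at most
\[
1+2Dq(2qM+1)\binom{qM}{\le k}.
\]
Once $q/k$ exceeds a constant depending on $M$, we have
$\binom{qM}{\le k}\le(eqM/k)^k\le2^{q/2}$. Hence $\Pdim^*(\G)=O_M(k+\log D)$.

For (ii), consider one block. If no label is positive, return zero. Otherwise
let $g_{\Phi,\mathbf B}$ be the target, and let $T$ be the set of types of the
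positively labeled examples. These examples are $\Phi$-points, and
$y(\varphi_j)=1$ for all $j\in T$. By Lemma~\ref{lem:source}, the learner can
find a set $B\in\B$, disjoint from $T$, such that it knows $y(\varphi_j)$ for
every $j\notin B$. It takes $B=\emptyset$ in the first case of the lemma and
$B=B(s)$ in the second.

The learner can therefore write down the table of $g_{\Phi,\mathbf B'}$ for
every $\mathbf B'\in\B^M$ whose first entry is $B$. It goes through these
boundedly many tuples, starting with $(B,\emptyset,\ldots,\emptyset)$, and
returns the first function that fits every label to within $1/M$. If the sample
is $\C$-realizable, the very first one fits exactly.

In general, $\mathbf B'=(B,B_0,\ldots,B_{M-2})$ passes the test. For $M=1$ this
is trivial, so let $M\ge2$. Both functions vanish outside the $\Phi$-points. At
a positively labeled example, of type $j$, we have $j\notin B$, and so
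$\lambda_{\mathbf B'}(j)=\min\set{1,\lambda_{\mathbf B}(j)+1/M}$. At a
$\Phi$-point of type $j$ with label zero, either $y(\varphi_j)=0$, or $j\in B_0$
and hence $\lambda_{\mathbf B'}(j)\le1/M$. In every case the error is at most
$1/M$.
\end{proof}

\end{document}
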